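\documentclass[11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\begin{frontmatter}
\title{Which constraints allow the ODE method?\\ Projected stochastic approximation with unbounded martingale noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider stochastic approximation with nearest-point projections onto an arbitrary compact set $K\subset\R^d$. The noise is the sum of martingale differences with $\sum_n\E|\gamma_ne_n|^p<\infty$, where $1<p\le2$, and a bounded perturbation that averages out. We give a necessary and sufficient condition on $K$ for the ODE method to be valid for all such noises and step sizes. We also characterize the points to which some martingale noise drives the algorithm with positive probability. Two cases are made explicit. The method is valid on all compact prox-regular sets if and only if $p\le3/2$. For $p=2$, it is valid on a closed embedded $C^1$ curve if and only if the curvature is square integrable. Failure occurs for standard algorithms too. With Gaussian errors, steps $1/n$ and widths $n^{-c}$, $1/3<c<1/2$, the projected Kiefer--Wolfowitz procedure converges with positive probability to a non-stationary point of a linear function on a prox-regular set of sufficiently high dimension.
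\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Stochastic approximation looks for a zero of a vector field that can only be observed with noise. When the iterates have to stay in a given set, every step is followed by a projection. The ODE method asserts that the noise is averaged away, so that the iterates follow a projected differential equation. A projection is nonlinear, however, and it can turn centered noise into a systematic force. In this paper we determine the sets for which this does not happen.

Let $K\subset\R^d$ be nonempty and compact, and let $h:K\to\R^d$ be continuous. We study the recursion
\begin{equation}\label{SA}\tag{SA}
x_{n+1}\in\Pi_K\big(x_n+\gamma_n(h(x_n)+e_n+r_n)\big),\qquad x_1\in K,
\end{equation}
where $\Pi_K(q)$ is the set of points of $K$ nearest to $q$. Ties may be broken in any way. The sequence $(x_n)$ is adapted to a filtration $(\F_n)$, and $e_n,r_n$ are $\F_{n+1}$-measurable. The step sizes are positive and deterministic, and we write $\tau(n,m)=\sum_{k=n}^{m-1}\gamma_k$. For a fixed $p\in(1,2]$ we assume
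\begin{gather}
\sum_n\gamma_n=\infty,\qquad \gamma_n\to0,\label{Cg}\tag{Con-$\gamma$}\\
\E[e_n\mid\F_n]=0,\qquad \sum_n\E|\gamma_ne_n|^p<\infty,\label{Cp}\tag{Con-$p$}\\
\sup_n|r_n|<\infty,\qquad \lim_{n\to\infty}\ \max_{m\ge n,\ \tau(n,m)\le1}\Big|\sum_{k=n}^{m-1}\gamma_kr_k\Big|=0\quad\text{almost surely.}\label{Cr}\tag{Con-$r$}
\end{gather}
The case $p=2$ is the classical one. Condition \eqref{Cr} is that of Kushner and Clark \cite{KC} for a bounded sequence. It covers a vanishing bias, as well as bounded correlated noise for which $\sum\gamma_nr_n$ converges. Condition \eqref{Cp} allows $\E|e_n|\to\infty$. This is the normal situation for gradient-free methods \cite{KW,Spall}, where measurement errors are divided by a vanishing difference width.

Borowski and Miasojedow \cite{BM} observed that the convergence proof in the book of Kushner and Yin \cite[Theorem 5.2.1]{KY} does not justify the equicontinuity of the interpolated iterates. They closed this gap when $K$ is a hyperrectangle, for unbounded noise with $\sum\gamma_ne_n$ convergent. Earlier, Majewski, Miasojedow and Moulines \cite{MMM} had treated convex sets and bounded noise. For nonconvex constraints, Davis, Drusvyatskiy, Kakade and Lee \cite{DDKL} allow any closed set but require locally bounded variance. The theory of the Skorokhod problem \cite{Tanaka,Saisho} handles irregular inputs, but needs convexity or an interior cone condition. Closest to our prox-regular result is the work of Davis, Drusvyatskiy and Shi \cite{DDS} on minimization with stochastic gradients bounded by a constant $L$. Their finite-time estimate contains a term of order $\gamma L^3$, which foreshadows our exponent $3/2$. As far as we know, these works leave open both which sets are admissible and how much noise they tolerate.

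Our main result, Theorem~\ref{th:main}, is a necessary and sufficient condition for the validity of the ODE method, for every compact $K$ and every $p\in(1,2]$. It asks for the existence of certain almost linear test functions. Theorem~\ref{th:limits} describes in the same terms the possible limits under pure martingale noise. We then evaluate these criteria. Theorem~\ref{th:holder} gives the sharp exponent for a scale of H\"older regular sets, equal to $3/2$ for prox-regular ones. Theorem~\ref{th:curve} shows that, for closed $C^1$ curves and $p=2$, the answer is finite bending energy. The necessity statements in these four theorems are worst-case ones, since the step sizes and the noise are constructed in the proof. Theorem~\ref{th:KW} shows that, in high dimension, the same threshold governs the usual Kiefer--Wolfowitz procedure with Gaussian errors.

Several ideas are borrowed. Test functions with a boundary inequality come from the submartingale problem \cite{SV}, and the equivalence between a martingale estimate and the existence of a special function follows Burkholder \cite{Burk}. The duality with stationary flows is that of \cite{Manne,Ech}. The regularity of shortest paths in sets of positive reach was studied by Lytchak \cite{Lyt}. The mechanism behind Theorem~\ref{th:KW} is known in physics as an entropy barrier \cite{Zw}.

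Section~\ref{sec:prel} sets up the ODE method and the test functions. Section~\ref{sec:res} proves the two criteria and their geometric forms. Section~\ref{sec:app} applies them to the stochastic proximal gradient and Kiefer--Wolfowitz algorithms.

\section{Preliminary concepts}\label{sec:prel}

The tangent cone $T_K(x)$ consists of all limits of $(z_i-x)/s_i$ with $z_i\in K$ and $s_i\downarrow0$. The normal cone $N_K(x)$ is its polar. If $x\in\Pi_K(q)$, then $q-x\in N_K(x)$. The projected ODE is
\begin{equation}\label{ode}
\dot x\in h(x)-N_K(x),
\end{equation}
and $x$ is \emph{stationary} if $h(x)\in N_K(x)$. The letter $C$ denotes constants that may change from line to line.

We shall also use the more general recursion
\begin{equation}\label{gen}
x_{n+1}\in\Pi_K\big(x_n+\gamma_n(y_n+e_n)\big),\qquad M:=\sup_n|y_n|<\infty\quad\text{almost surely.}
\end{equation}
Put $P_n=x_n+\gamma_n(y_n+e_n)-x_{n+1}$. For $\tau(n,m)\le t<\tau(n,m+1)$ define
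\[
X_n(t)=x_m,\qquad Y_n(t)=\sum_{k=n}^{m-1}\gamma_ky_k,\qquad Z_n(t)=\sum_{k=n}^{m-1}P_k .
\]
Under \eqref{Cp}, the series $\sum\gamma_n\ip{V_n}{e_n}$ converges almost surely for every uniformly bounded adapted $(V_n)$, because it is a martingale bounded in $L^p$ \cite{vBE}. Moreover, $\sum|\gamma_ne_n|^p<\infty$ almost surely. Hence, almost surely,
\begin{equation}\label{basic}
x_{n+1}-x_n\to0,\qquad \sup_{t\ge0}|X_n(t)-x_n-Y_n(t)+Z_n(t)|\to0 .
\end{equation}
A sequence $(f_n)$ is \emph{equicontinuous in the extended sense} if, for every $T$,
\[
\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \sup\{|f_n(t)-f_n(s)|:\ s,t\le T,\ |t-s|\le\delta\}=0 .
\]
If also $(f_n(0))$ is bounded, every subsequence has a further subsequence that converges locally uniformly to a continuous function \cite[Theorem 4.2.2]{KY}. Limits of interpolations are always meant in this sense.

\begin{defin}
The \emph{ODE method is valid for $(K,p)$} if, for every continuous $h$ and every run of \eqref{SA} satisfying \eqref{Cg}, \eqref{Cp} and \eqref{Cr}, almost surely $(X_n)$ and $(Z_n)$ are equicontinuous in the extended sense and every limit of $(X_n)$ is a Lipschitz solution of \eqref{ode}.

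Given $h$ and $p$, a point $x^*\in K$ is an \emph{attainable limit} if some run of \eqref{SA} satisfying \eqref{Cg}, \eqref{Cp} and $r_n\equiv0$ has $\PP(x_n\to x^*)>0$.
\end{defin}

A non-stationary attainable limit rules out validity, since a constant solves \eqref{ode} only if it is stationary.

\begin{defin}
Let $U$ be relatively open in $K$. A \emph{move in $U$} is a triple $(a,q,a')$ with $a,a'\in U$, $q\in\R^d$ and $a'\in\Pi_K(q)$. A \emph{$p$-test pair on $U$} consists of a function $\psi:U\to\R$ and a bounded map $V:U\to\R^d$ such that, for some constant $C$,
\begin{equation}\label{test}
\psi(a')-\psi(a)\ge\ip{V(a)}{q-a}-C|q-a|^p\qquad\text{for every move in }U .
\end{equation}
We call $V$ the \emph{slope}. A test pair \emph{at $x$} is one defined on a neighborhood of $x$.
\end{defin}

Thus, up to an error of order $p$, the projection does not make $\psi$ smaller than its linear prediction. The move $(a',a,a)$ gives
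\begin{equation}\label{upper}
\psi(a')-\psi(a)\le\ip{V(a')}{a'-a}+C|a'-a|^p ,
\end{equation}
so $\psi$ is Lipschitz, with a constant depending only on $C$, $p$, $\sup|V|$ and the diameter of $K$.

If $V$ takes values in a compact set $D$, the pairs $(a,V)\in U\times D$ satisfying \eqref{test} for all $q,a'$ form a relatively closed set with nonempty compact sections. By measurable selection, we may therefore assume that $V$ is Borel. Finally, for bounded $\psi$ and $V$ it suffices to check \eqref{test} for small $|q-a|$. In particular, a $p$-test pair is a $p'$-test pair for $1<p'<p$.

\begin{defin}
Let $0<\beta\le1$. The set $K$ is \emph{$\beta$-subsmooth} if, for some $\kappa$,
\begin{equation}\label{sub}
\ip{q-x}{z-x}\le\kappa|q-x|\,|z-x|^{1+\beta}\qquad\text{whenever }x\in\Pi_K(q),\ z\in K .
\end{equation}
\end{defin}

For $\beta=1$ these are exactly the compact prox-regular sets, or sets of positive reach \cite{PRT}. A sufficient condition for \eqref{sub} is
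\begin{equation}\label{chord}
\dist(x+t(z-x),K)\le\kappa t|z-x|^{1+\beta}\qquad(x,z\in K,\ 0\le t\le1).
\end{equation}
Indeed, \eqref{chord} gives $|q-x|\le|q-x-t(z-x)|+\kappa t|z-x|^{1+\beta}$, and we differentiate at $t=0$. Condition \eqref{chord} holds for sets defined by $C^{1,\beta}$ equalities and inequalities that satisfy a linear error bound. It also holds for the double cusps
\begin{equation}\label{cusp}
K_m=\{(s,u)\in[-1,1]\times\R^m:\ |u|\le|s|^{1+\beta}\}.
\end{equation}
To see this, shrink the $u$-coordinate of the chord and use that $|s|^{1+\beta}$ is $C^{1,\beta}$.

\section{Results}\label{sec:res}

The first two theorems require no regularity of $K$.

\begin{theo}\label{th:main}
Let $K\subset\R^d$ be compact and $1<p\le2$. The following are equivalent.
\begin{itemize}
\item[(i)] The ODE method is valid for $(K,p)$.
\item[(ii)] No run of \eqref{SA} with constant $h$, satisfying \eqref{Cg}, \eqref{Cp} and \eqref{Cr}, converges almost surely to a non-stationary point.
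\item[(iii)] For all $x\in K$, $v\in T_K(x)$ and $\ve>0$, there is a $p$-test pair at $x$ with $\sup|V-v|\le\ve$.
\end{itemize}
\end{theo}

\begin{theo}\label{th:limits}
Let $K\subset\R^d$ be compact, $h$ continuous and $1<p\le2$. A point $x^*\in K$ is an attainable limit if and only if there is no $p$-test pair at $x^*$ whose slope satisfies $\ip{V}{h(x^*)}\ge1$ everywhere.
\end{theo}

The next two theorems turn these criteria into geometry.

\begin{theo}\label{th:holder}
Let $0<\beta\le1$, $1<p\le2$ and $p_\beta=\dfrac{1+2\beta}{1+\beta}$.
\begin{itemize}
\item[(i)] If $p\le p_\beta$, the ODE method is valid for $(K,p)$ for every compact $\beta$-subsmooth set $K$.
\item[(ii)] If $p>p_\beta$, then for the planar set $K_1$ of \eqref{cusp} and $h\equiv(-1,0)$, the origin is a non-stationary attainable limit.
\end{itemize}
In particular, the method is valid on all compact prox-regular sets if and only if $p\le3/2$.
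\end{theo}

\begin{theo}\label{th:curve}
Let $p=2$, and let $K\subset\R^d$ be a closed embedded $C^1$ curve with arclength parametrization $\Gamma$. If $\Gamma\in W^{2,2}$, the ODE method is valid for $(K,2)$. Otherwise some constant $h$ has a non-stationary attainable limit.
\end{theo}

Sufficiency in Theorem~\ref{th:main} does not rest on a bound for $\sum|P_n|$, which may be large even over short times. Instead, test pairs at $x$ bound the speed at which the iterates can \emph{arrive} at $x$, and we show that this bounds the speed everywhere. For necessity, the absence of a test pair yields, by linear programming duality, a finite Markov chain that stays near $x$ against the mean field and uses very little noise. A sequence of such chains is then joined into one run of the algorithm.

We begin with sufficiency.

\begin{lem}\label{lem:local}
Assume \eqref{gen}, \eqref{Cg}, \eqref{Cp} and condition (iii) of Theorem~\ref{th:main}. Outside one null set, for all $x\in K$, $v\in T_K(x)$ and $\ve>0$ there are $\rho>0$ and $\eta_n\to0$ such that
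\begin{equation}\label{local}
\Big\langle v,\sum_{k=n}^{m-1}\gamma_ky_k-(x_m-x_n)\Big\rangle\le\ve\big(\tau(n,m)+|x_m-x_n|\big)+\eta_n
\end{equation}
whenever $\tau(n,m)\le1$ and $x_n,\dots,x_m\in B(x,\rho)$.
\end{lem}

\begin{proof}
For each closed ball with rational center and radius, consider all test pairs whose slope takes values in that ball. By the Lindel\"of property, countably many of their domains cover the union of all their domains. We select these pairs and extend their slopes by zero. Almost surely, $\sum|\gamma_ke_k|^p<\infty$ and $\sum\gamma_k\ip{V(x_k)}{e_k}$ converges for every selected pair. Fix such an outcome.

Let $\ve'=\ve/(M+2)$. By (iii), some selected pair is defined near $x$ and has $|V-v|\le\ve'$. Take $\rho$ so small that $K\cap B(x,\rho)$ lies in its domain. Summing \eqref{test} along the iterates gives
\[
\psi(x_m)-\psi(x_n)\ge\Big\langle v,\sum_{k=n}^{m-1}\gamma_ky_k\Big\rangle-\ve'M\tau(n,m)-\eta_n .
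\]
Here $\eta_n$ collects the tails of the two series and a multiple of $M^p\sup_{k\ge n}\gamma_k^{p-1}$. On the other hand, \eqref{upper} gives
\[
\psi(x_m)-\psi(x_n)\le\ip{v}{x_m-x_n}+\big(\ve'+C(2\rho)^{p-1}\big)|x_m-x_n| .
\]
For small $\rho$, these two inequalities imply \eqref{local}.
\end{proof}

\begin{prop}\label{prop:equi}
Under the assumptions of Lemma~\ref{lem:local}, almost surely $(X_n)$, $(Y_n)$ and $(Z_n)$ are equicontinuous in the extended sense. Every joint limit $(X,Y,Z)$ is Lipschitz and satisfies $\dot X=\dot Y-\dot Z$ and $\dot Z\in N_K(X)$ almost everywhere.
\end{prop}

\begin{proof}
Put $\Lambda=2M+1$ and $\phi_n(m)=|x_m-x_n|-\Lambda\tau(n,m)$. We claim that
\begin{equation}\label{speed}
\limsup_{n\to\infty}\ \max_{m\ge n,\ \tau(n,m)\le1}\phi_n(m)\le0 .
\end{equation}
Otherwise there are $c>0$, indices $n_i\to\infty$ and maximizers $m_i$ with $\phi_{n_i}(m_i)\ge c$. We may assume that $x_{m_i}\to x$.

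Take a finite $\frac18$-net of the unit vectors in $T_K(x)$. By the definition of $T_K(x)$, if $\rho<c/2$ is small, then every $a\in K$ with $|a-x|=\rho$ satisfies $\ip{v}{a-x}\ge\frac34\rho$ for some $v$ in the net. We may also assume that \eqref{local} holds in $B(x,2\rho)$ with $\ve=\frac14$ for all these $v$.

Let $k_i$ be the last index in $[n_i,m_i]$ with $|x_{k_i}-x|\ge\rho$. It exists for large $i$, since $|x_{m_i}-x_{n_i}|\ge c$. By \eqref{basic}, along a subsequence $x_{k_i}\to a$ with $|a-x|=\rho$, and $\tau(k_i,m_i)\to\tau$. Then \eqref{local} gives $\frac34\rho-M\tau\le\frac14(\tau+\rho)$, that is, $\rho\le(2M+\frac12)\tau$. But by maximality,
\[
0\le\phi_{n_i}(m_i)-\phi_{n_i}(k_i)\le|x_{m_i}-x_{k_i}|-\Lambda\tau(k_i,m_i),
\]
so $\Lambda\tau\le\rho$. As $\rho>0$, this is a contradiction, and \eqref{speed} follows.

Hence $(X_n)$ is equicontinuous and its limits are $\Lambda$-Lipschitz. The assertions on $(Y_n)$ are clear. Those on $(Z_n)$, and the identity $X=X(0)+Y-Z$, follow from \eqref{basic}.

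Let $Z$ be differentiable at $t$, and take $v\in T_K(X(t))$ and $\ve>0$. For small $s>0$, passing to the limit in \eqref{local} gives $\ip{v}{Z(t+s)-Z(t)}\le\ve(1+\Lambda)s$. Therefore $\ip{v}{\dot Z(t)}\le0$.
\end{proof}

We turn to necessity. A \emph{circulation in $U$} is a finite family of moves $(a_j,q_j,a_j')$ in $U$, with weights $\mu_j\ge0$, such that $\sum_j\mu_j\delta_{a_j}=\sum_j\mu_j\delta_{a_j'}$. Its \emph{support} $E$ is the set of all $a_j$ and $a_j'$. Its \emph{drift} and \emph{cost} are
\[
b(a)=\sum_{j:\,a_j=a}\mu_j(q_j-a)\quad(a\in E),\qquad \mathsf c=\sum_j\mu_j|q_j-a_j|^p .
\]

\begin{lem}\label{lem:dual}
Let $D\subset\R^d$ be nonempty, compact and convex, and let $A>0$. Suppose that no pair $(\psi,V)$ with $V:U\to D$ satisfies \eqref{test} with $C=A$. Then some circulation in $U$ satisfies
\[
\sum_{a\in E}\min_{V\in D}\ip{V}{b(a)}>A\,\mathsf c .
\]
\end{lem}

\begin{proof}
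Let $R$ be the bound on $|\psi(a')-\psi(a)|$ that follows from \eqref{upper} with $C=A$ and $V\in D$. The inequalities \eqref{test} define closed subsets of the compact space $[-R,R]^U\times D^U$, and their intersection is empty. So finitely many of them already have no common solution there. Let $E$ be the finite set of points $a,a'$ that they involve, and add all moves $(a,a',a')$ with $a,a'\in E$. The resulting finite system has no solution in $\R^E\times D^E$, because a solution would have $|\psi|\le R$ after subtracting a constant.

This means that the compact convex set
\[
\Big\{\big(\ip{V(a_j)}{q_j-a_j}-A|q_j-a_j|^p\big)_j:\ V\in D^E\Big\}
\]
is disjoint from the polyhedral cone $\{(\psi(a_j')-\psi(a_j)-s_j)_j:\ \psi\in\R^E,\ s_j\ge0\}$. Separate them by a vector $\mu$ that is nonpositive on the cone and strictly positive on the compact set. The first property says that the $\mu_j$ are the weights of a circulation. The second is the required inequality.
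\end{proof}

We next describe how circulations generate a run. Suppose that for every $l\ge l_0\ge2$ we are given a circulation in $K\cap B(x^*,l^{-2})$ with support $E_l$, drift $b_l$ and cost $O(1/l)$, together with a strictly positive probability vector $\pi_l$ on $E_l$. Start from $x_1=x^*$ and run consecutive blocks $l=l_0,l_0+1,\dots$ as follows.
\begin{itemize}
\item The first step of block $l$ has size $l^{-2}$. The iterate jumps to an independent sample from $\pi_l$.
\item The next $N_l$ steps have size $\gamma=1/(lN_l)$. From the point $a$, each move with $a_j=a$ is performed with probability $\gamma\mu_j/\pi_l(a)$. With the remaining probability the iterate stays at $a$. The integer $N_l$ is so large that these probabilities sum to at most one.
\end{itemize}
Then \eqref{Cg} holds and $x_n\to x^*$ surely. The balance of the weights makes $\pi_l$ invariant, so the iterate has law $\pi_l$ throughout the second part of block $l$. Let $w_n$ be the increment before projection, and put $\gamma_ny_n=\E[w_n\mid\F_n]$ and $\gamma_ne_n=w_n-\gamma_ny_n$. At the first step of a block, $|w_n|\le5l^{-2}$, so $|y_n|\le5$. At the other steps $y_n=b_l(x_n)/\pi_l(x_n)$. Summing over blocks, we obtain
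\begin{equation}\label{cost}
\sum_n\E|w_n|^p\le\sum_l\big((5l^{-2})^p+l^{-1}O(1/l)\big)<\infty .
\end{equation}
By Jensen's inequality, $(e_n)$ satisfies \eqref{Cp}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Assume (iii) and apply Proposition~\ref{prop:equi} with $y_n=h(x_n)+r_n$. By \eqref{Cr} and the continuity of $h$, we have $Y(t)=\int_0^th(X(s))\,ds$. This gives (i), and (i) clearly implies (ii).

Suppose that (iii) fails for some $x^*$, $v$ and $\ve$. By homogeneity we may take $|v|=1$. Lemma~\ref{lem:dual}, with $D=\bar B(v,\ve)$, $A=l$ and $U=K\cap B(x^*,l^{-2})$, gives a circulation with
\[
\sum_a\big(\ip{v}{b_l(a)}-\ve|b_l(a)|\big)>l\,\mathsf c_l .
\]
Scale its weights so that $\sum_a|b_l(a)|=\frac12$, and choose a strictly positive probability vector $\pi_l\ge|b_l|$. Then $\mathsf c_l\le1/l$, and $\bar b_l=\sum_ab_l(a)$ satisfies $|\bar b_l|\le\frac12$ and $\ip{v}{\bar b_l}\ge\ve/2$. After passing to a subsequence and relabeling, we may assume that $\bar b_l$ converges to a vector $h$. Since $\ip{v}{h}>0$, the point $x^*$ is not stationary for the constant field $h$.

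Take the run constructed above and put $r_n=y_n-h$. This sequence is bounded, and it remains to check the second part of \eqref{Cr}. Let $B_l$ be the sum of $\gamma_ny_n$ over the second part of block $l$. The $B_l$ are independent, $|B_l|\le1/l$ and $\E B_l=\bar b_l/l$. Hence $\sum_l(B_l-\bar b_l/l)$ converges almost surely. Moreover, $\bar b_l\to h$, the first steps of the blocks have finite total size, and the durations of the blocks tend to zero. So \eqref{Cr} holds. As $x_n\to x^*$, condition (ii) fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:limits}]
Write $h^*=h(x^*)$. Suppose that there is a test pair at $x^*$ with $\ip{V}{h^*}\ge1$. On the event $x_n\to x^*$, eventually $\ip{V(x_n)}{h(x_n)}\ge\frac12$. Summing \eqref{test} then shows that $\psi(x_n)\to\infty$ almost surely on this event, since $\gamma_n^p=o(\gamma_n)$ and both noise series converge. As $\psi$ is bounded, the event is null.

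Now suppose that there is no such pair. If $h^*=0$, take $x_1=x^*$ and no noise. Otherwise put $\hat h=h^*/|h^*|$. Apply Lemma~\ref{lem:dual} with $A=l$ and
\[
D=\{V:\ \ip{V}{\hat h}\ge1,\ |V|\le l+1\},
\]
on a neighborhood $U\subset B(x^*,l^{-2})$ of $x^*$ where $|h-h^*|\le1/l$. Let $\alpha(a)=\max(\ip{b_l(a)}{\hat h},0)$ and $\zeta(a)=b_l(a)-\alpha(a)\hat h$. Then $\ip{\zeta}{\hat h}\le0$ and $\ip{\zeta}{b_l}=|\zeta|^2$. The vector $\hat h-l\zeta/|\zeta|$ belongs to $D$, where we read $0/0$ as $0$. Consequently
\[
\sum_a\alpha(a)>l\sum_a|\zeta(a)|+l\,\mathsf c_l .
\]
Scale the weights so that $\sum_a\alpha(a)=(1-1/l)|h^*|$, and choose a strictly positive probability vector $\pi_l\ge\alpha/|h^*|$. Then $\mathsf c_l\le|h^*|/l$ and $\sum_a|b_l(a)-\pi_l(a)h^*|\le2|h^*|/l$. For the associated run, $\theta_n=\gamma_n(h(x_n)-y_n)$ therefore satisfies
\[
\sum_n\E|\theta_n|\le\sum_lO(l^{-2})<\infty .
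\]
Taking $l_0$ and the $N_l$ large, we may assume that $|\theta_n|\le\frac12$ and $|\gamma_ny_n|\le1$.

We remove this bias by modifying the run. At step $n$, with conditional probability $|\theta_n|$, we replace $w_n$ by $\gamma_ny_n+\theta_n/|\theta_n|$, and from then on we run \eqref{SA} without noise. The new increment has conditional mean exactly $\gamma_nh(x_n)$, so $r_n\equiv0$. Up to the first replacement, the modification adds at most $2^p\sum\E|\theta_n|$ to the sum \eqref{cost}. Thus \eqref{Cp} still holds. With probability $\E\prod_n(1-|\theta_n|)>0$ no replacement occurs, and then $x_n\to x^*$.
\end{proof}

A convex set satisfies (iii) for every $p$. If $a$ is in the relative interior of $K$ and $v=a-x$, then $v\in T_K(z)$ for all $z\in K$ near $x$. So $\psi=\ip{v}{\cdot}$ and $V\equiv v$ form a test pair with $C=0$, and positive multiples of such $v$ are dense in $T_K(x)$. For these pairs, the proof of Proposition~\ref{prop:equi} uses only the convergence of $\sum\gamma_ne_n$. It therefore also covers the convex case left open in \cite{BM}, which can alternatively be approached through \cite{Tanaka}.

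On a subsmooth set, the test functions come from the intrinsic distance $d_K(x,z)$, the infimum of the lengths of paths from $x$ to $z$ in $K$.

\begin{lem}\label{lem:geo}
Let $K$ be compact and $\beta$-subsmooth. There are $\ell_0\in(0,1)$ and $C$ with the following properties.
\begin{itemize}
\item[(i)] If $x,z\in K$ and $|x-z|\le\ell_0$, then $d_K(x,z)\le|x-z|+C|x-z|^{1+2\beta}$, and a shortest path exists.
\item[(ii)] A unit-speed shortest path $\Gamma:[0,L]\to K$ with $0<L\le\ell_0$ has an initial velocity $\Gamma'(0)$, and $|\Gamma(t)-\Gamma(0)-t\Gamma'(0)|\le Ct^{1+\beta}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\ell=|x-z|$, $q=(x+z)/2$, $a\in\Pi_K(q)$ and $\delta=|q-a|$. Then $|x-a|,|z-a|\le\ell$. Averaging \eqref{sub} over the points $x$ and $z$ gives $\delta^2\le\kappa\delta\ell^{1+\beta}$. By the parallelogram identity,
\[
|x-a|+|z-a|\le(\ell^2+4\delta^2)^{1/2}\le\ell(1+2\kappa^2\ell^{2\beta}).
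\]
For small $\ell$, each of the two new segments has length at most $\frac23\ell$. Repeating this subdivision, we obtain polygons with vertices in $K$, mesh tending to zero, and length at most
\[
\ell\prod_{i\ge0}\big(1+2\kappa^2((2/3)^i\ell)^{2\beta}\big)\le\ell+C\ell^{1+2\beta}.
\]
The Arzel\`a--Ascoli theorem gives (i).

For (ii), put $m_t=(\Gamma(t)-\Gamma(0))/t$. By (i), $|m_t|\ge1-Ct^{2\beta}$. Hence
\[
\frac1t\int_0^t|\Gamma'(s)-m_t|^2\,ds=1-|m_t|^2\le Ct^{2\beta}.
\]
By the Cauchy--Schwarz inequality, $|m_{t'}-m_t|\le Ct^\beta$ for $t/2\le t'\le t$. Summing over dyadic scales proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:holder}]
(i) We verify condition (iii) of Theorem~\ref{th:main} with exponent $p_\beta$. Fix $x\in K$, a unit vector $v\in T_K(x)$ and $\ve>0$. Choose $z\in K\setminus\{x\}$ close to $x$, with $(z-x)/|z-x|$ close to $v$. Let $U$ be a neighborhood of $x$ whose diameter is much smaller than $|z-x|$. For $a\in U$, take a shortest path $\Gamma$ from $a$ to $z$ and put
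\[
\psi(a)=-d_K(a,z),\qquad V(a)=\Gamma'(0).
\]
By Lemma~\ref{lem:geo}, these choices can be made so that $|V-v|\le\ve$ on $U$.

Consider a move $(a,q,a')$ with $\delta=|q-a|>0$ small. Put $\ell=\delta^{1/(1+\beta)}$ and $b=\Gamma(\ell)$. We have $|q-a'|\le\delta\le\ell$ and $|b-a'|\le3\ell$. By \eqref{sub} and $\ell^{1+\beta}=\delta$,
\[
|b-a'|^2\le|b-q|^2+2\ip{q-a'}{b-a'}\le|b-q|^2+C\delta^2 .
\]
Lemma~\ref{lem:geo}(ii) gives $|b-a-\ell V(a)|\le C\delta$, and $|b-a|\le\ell$. Hence
\[
|b-q|^2\le\ell^2-2\ell\ip{V(a)}{q-a}+C\delta^2 .
\]
Since $\sqrt{\ell^2+t}\le\ell+t/(2\ell)$, we get $|b-a'|\le\ell-\ip{V(a)}{q-a}+C\delta^2/\ell$. Now Lemma~\ref{lem:geo}(i) yields
\[
d_K(a',z)\le d_K(a',b)+d_K(a,z)-\ell\le d_K(a,z)-\ip{V(a)}{q-a}+C\big(\delta^2/\ell+\ell^{1+2\beta}\big).
\]
Both error terms equal $\delta^{p_\beta}$, so this is \eqref{test}.

(ii) The origin is not stationary, since $h\in T_{K_1}(0)$. By Theorem~\ref{th:limits}, it suffices to show that a $p$-test pair at the origin with $\ip{V}{h}\ge1$ forces $p\le p_\beta$. Put $\nu=1+\beta$. For small $s>0$, let $a_\pm=(s,\pm s^\nu)$ and $q_\pm=(s,\pm3s^\nu)$. Choose symmetric nearest points $a_\pm'=(s',\pm s'^{\,\nu})$ to $q_\pm$. Then $s'=s+O(s^\nu)$, and the first-order condition gives
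\[
s'-s=\nu s'^{\,\nu-1}(3s^\nu-s'^{\,\nu})\sim2\nu s^{2\nu-1}.
\]
We have $a_\pm=\frac23q_\pm+\frac13q_\mp$. Averaging \eqref{test} with these weights removes the linear terms. Adding the two resulting inequalities gives
\[
\psi(a_+')+\psi(a_-')-\psi(a_+)-\psi(a_-)\ge-Cs^{\nu p}.
\]
On the other hand, $V$ is bounded and $s'^{\,\nu}-s^\nu=o(s'-s)$. So \eqref{upper} gives $\psi(a_\pm')-\psi(a_\pm)\le-\frac12(s'-s)$ for small $s$. Thus $s^{2\nu-1}\le Cs^{\nu p}$, which means that $p\le2-1/\nu=p_\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:curve}]
Write $T=\Gamma'$. Suppose first that $T\in W^{1,2}$, and fix $s_0$. Since the orientation may be reversed, it suffices to find test pairs with slope close to $T(s_0)$. Let $\mathsf m$ be the uncentered Hardy--Littlewood maximal function of $|T'|$ restricted to a bounded interval around $s_0$. Then $\mathsf m\in L^2$. Define $g$ by $g''=\mathsf m^2$, $g'(s_0)=1$ and $g(s_0)=0$, and put
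\[
\psi(\Gamma(s))=g(s),\qquad V(\Gamma(s))=g'(s)T(s).
\]
On a short arc, $V$ is as close to $T(s_0)$ as we wish, and $0<g'\le2$.

Consider a move $(\Gamma(s),q,\Gamma(s'))$ in this arc. Let $\delta=|q-\Gamma(s)|$, and let $\omega$ be the integral of $|T'|$ between $s$ and $s'$. Then $|s'-s|\le4\delta$, and $q-\Gamma(s')$ is orthogonal to $T(s')$ and has length at most $\delta$. Hence
\[
\ip{T(s)}{q-\Gamma(s)}\le s'-s+5\omega\delta .
\]
We also have $|s'-s|\,\mathsf m\ge\omega$ between $s$ and $s'$, so
\[
g(s')-g(s)-g'(s)(s'-s)\ge\omega^2/2 .
\]
As $10\omega\delta\le\omega^2/2+50\delta^2$, inequality \eqref{test} holds with $p=2$. Theorem~\ref{th:main} now applies.

Conversely, suppose that no constant field has a non-stationary attainable limit. Fix $s_0$. Theorem~\ref{th:limits} gives test pairs $(\psi,V)$ and $(\tilde\psi,\tilde V)$ at $\Gamma(s_0)$ with $\ip{V}{T(s_0)}\ge1$ and $\ip{\tilde V}{-T(s_0)}\ge1$. We work on a short arc around $s_0$ and show that $T\in W^{1,2}$ there.

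If $e\perp T(s)$, the nearest points to $\Gamma(s)+te$ are within $o(t)$ of $\Gamma(s)$, because the curve is $C^1$. Since $\psi$ is Lipschitz, \eqref{test} shows that $V(\Gamma(s))\perp e$. Thus $V(\Gamma(s))=\lambda(s)T(s)$ with $1\le\lambda\le C$, and $\tilde V$ is tangent as well. Put $g=\psi\circ\Gamma$. For $s<s'$, applying \eqref{test} to the moves between $\Gamma(s)$ and $\Gamma(s')$ gives
\begin{equation}\label{mono}
\lambda(s)-C\big(s'-s+(\osc_{[s,s']}T)^2\big)\le\frac{g(s')-g(s)}{s'-s}\le\lambda(s')+C(s'-s).
\end{equation}
In particular, on a short arc $g$ increases with slope at least $\frac12$. In the same way, $\tilde\psi\circ\Gamma$ decreases with slope at most $-\frac12$.

Divide a smaller arc into parameter intervals $I$ of small length $\eta$. Let $I^*$ be the concentric interval of length $3\eta$, and put
\[
\omega_I=\osc_IT,\qquad \Sigma=\sum_I\omega_I^2,\qquad R_I=\eta\big(\eta+(\osc_{I^*}T)^2+\osc_{I^*}\lambda\big)\le C\eta .
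\]
By \eqref{mono},
\[
\osc_{I^*}\lambda\le\lambda(\max I^*)-\lambda(\min I^*)+C\big(\eta+(\osc_{I^*}T)^2\big).
\]
The differences of $\lambda$ telescope, so $\sum_IR_I\le C\eta(1+\Sigma)$. By \eqref{mono} again, $|g(s')-g(s)-\lambda(s)(s'-s)|\le CR_I$ for $s,s'\in I^*$. Hence every move $(\Gamma(s),q,\Gamma(s'))$ with $s,s'\in I^*$ satisfies
\begin{equation}\label{curve}
\ip{T(s)}{q-\Gamma(s)}\le s'-s+C\big(R_I+|q-\Gamma(s)|^2\big).
\end{equation}

Choose $s_1,s_2\in I$ with $|T(s_1)-T(s_2)|=\omega_I$, and a unit vector $e\perp T(s_1)$ with $\ip{T(s_2)}{e}\ge\omega_I/2$. Put $t=c_0\min(\omega_I,\sqrt\eta)$, where $c_0$ is a small constant. Let $q=\Gamma(s_1)+te$ and $\Gamma(s')\in\Pi_K(q)$. The two test inequalities at $\Gamma(s_1)$ have no linear term, so they give $|s'-s_1|\le Ct^2\le\eta$. We may therefore use \eqref{curve} with $s=s_2$. Its left side is at least $t\omega_I/2+s_1-s_2-\eta\omega_I^2$. It follows that
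\[
t\,\omega_I\le C(R_I+t^2).
\]
For small $c_0$, this gives $\omega_I\min(\omega_I,\sqrt\eta)\le CR_I$. Since $R_I\le C\eta$, in either case $\omega_I^2\le CR_I$.

Summing over $I$ yields $\Sigma\le C\eta(1+\Sigma)$, so $\Sigma\le C\eta$ for all small $\eta$. The piecewise linear interpolants of $T$ are thus bounded in $W^{1,2}$ near $s_0$. Hence $T\in W^{1,2}$ near $s_0$, and compactness of $K$ completes the proof.
\end{proof}

\section{Applications}\label{sec:app}

We first deduce convergence of the projected stochastic proximal gradient method
\begin{equation}\label{prox}
x_{n+1}\in\Pi_K\big(\prox_{\gamma_ng}(x_n-\gamma_nH_n)\big),\qquad H_n=\nabla f(x_n)-e_n-r_n ,
\end{equation}
where $\prox_{\gamma g}(x)=\arg\min_z\{g(z)+|z-x|^2/(2\gamma)\}$. This is one of the two schemes that \cite{BM} considers on hyperrectangles. For $g=0$ it is projected stochastic gradient descent. Below, $\partial g$ denotes the Clarke subdifferential.

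\begin{theo}\label{th:prox}
Let $K$ be compact, and suppose that the ODE method is valid for $(K,p)$. Let $f:\R^d\to\R$ be $C^1$, and let $g:\R^d\to\R$ be Lipschitz and Clarke regular. Assume \eqref{Cg}, \eqref{Cp} and \eqref{Cr}, and put
\[
F=f+g,\qquad S=\{x\in K:\ 0\in\nabla f(x)+\partial g(x)+N_K(x)\}.
\]
If $F(S)$ has empty interior, then for \eqref{prox}, almost surely, $F(x_n)$ converges and every accumulation point of $(x_n)$ lies in $S$.
\end{theo}

\begin{proof}
The proximal point has the form $z_n=x_n-\gamma_nH_n-\gamma_n\zeta_n$ with $\zeta_n\in\partial g(z_n)$. The $\zeta_n$ are bounded, so $z_n-x_n\to0$, and \eqref{prox} is of the form \eqref{gen} with $y_n=-\nabla f(x_n)-\zeta_n+r_n$. Theorem~\ref{th:main} allows us to apply Proposition~\ref{prop:equi}. Since $\partial g$ is upper semicontinuous with compact convex values, every limit satisfies $\dot Y\in-\nabla f(X)-\partial g(X)$ almost everywhere.

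For almost every $t$ we have $\pm\dot X(t)\in T_K(X(t))$, and therefore $\ip{\dot Z}{\dot X}=0$. Regularity of $g$ gives $(g\circ X)'=\ip{\zeta}{\dot X}$ for all $\zeta\in\partial g(X)$, almost everywhere \cite[Lemma 5.4]{DDKL}. Consequently $(F\circ X)'=-|\dot X|^2$. Thus $F$ is nonincreasing along limits, and if it is constant on a time interval, then $X$ rests there at a point of $S$.

The rest is the standard Lyapunov argument \cite{Benaim}. Take $c>\liminf F(x_n)$ with $c\notin F(S)$. For large $t$, the inequality $F(X_1(t))\le c$ implies $F(X_1(t+1))<c$. Otherwise some limit would have $F(X(0))\le c\le F(X(1))$, which forces $c\in F(S)$. Hence $F(X_1(t_0+j))\le c$ for some $t_0$ and all integers $j\ge0$. Monotonicity along limits then gives $\limsup F(x_n)\le c$. As $c$ can be taken arbitrarily close to $\liminf F(x_n)$, the sequence $F(x_n)$ converges. So $F$ is constant along every limit, and every accumulation point lies in $S$.
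\end{proof}

We finish with the Kiefer--Wolfowitz procedure. It is \eqref{prox} with $g=0$, where the $i$th coordinate of $H_n$ is the central difference quotient of two noisy measurements of $f$, taken at distance $c_n$ on either side of $x_n$ in the $i$th direction. For $\gamma_n=1/n$ and $c_n=n^{-c}$, the usual requirements $c_n\to0$ and $\sum\gamma_n^2/c_n^2<\infty$ allow every $c\in(0,\frac12)$. On prox-regular sets, the next theorem lowers the upper limit to $\frac13$.

\begin{theo}\label{th:KW}
Let $0<\beta\le1$, $\gamma_n=1/n$ and $c_n=n^{-c}$.
\begin{itemize}
\item[(i)] Let $0<c<\beta/(1+2\beta)$. Suppose that $K$ is compact and $\beta$-subsmooth, $f$ is $C^1$, $f(S)$ has empty interior, and the measurement errors are conditionally centered with uniformly bounded variances. Then $\dist(x_n,S)\to0$ almost surely.
\item[(ii)] Let $\beta/(1+2\beta)<c<\frac12$, and let $m$ be sufficiently large in terms of $\beta$ and $c$. Take $K=K_m$, $f(s,u)=s$ and independent $N(0,2)$ measurement errors. Then $S=K_m\cap\{s=-1\}$, but $\PP(x_n\to0)>0$ for every starting point.
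\end{itemize}
\end{theo}

\begin{proof}
(i) The bias tends to zero, and $\E|\gamma_ne_n|^{p_\beta}=O(n^{-(1-c)p_\beta})$ is summable. Apply Theorems~\ref{th:holder} and~\ref{th:prox}.

(ii) Put $\nu=1+\beta$ and $\sigma_n=n^{c-1}$. The increment before projection is $w_n=(-\gamma_n,0)+\sigma_n\xi_n$, with independent standard Gaussian vectors $\xi_n$ in $\R^{1+m}$. Define
\[
Q(s,u)=s^2+\nu|u|^2,\qquad\text{so that } s^2\le Q\le3s^2\text{ on }K .
\]
The dilations $(s,u)\mapsto(e^ts,e^{\nu t}u)$ show that $-\nabla Q\in T_K$ everywhere, and that $\nabla Q\in T_K$ where $|s|<1$. Together with $(-1,0)\in T_K(0)$, this identifies $S$. It also gives
\begin{equation}\label{Q}
Q(x_{n+1})\le Q(x_n+w_n)-Q(P_n),\qquad\text{with equality if }|s_{n+1}|<1 .
\end{equation}

The assumption on $c$ means that $0<1-2c<(1-c)/\nu$. Choose $\theta$ strictly between the last two numbers, and put $\ve_n=n^{-\theta}$ and $L_n=\sigma_n^2/\gamma_n=n^{2c-1}$. Then $L_n$, $\ve_n/L_n$, $\sigma_n/\ve_n^\nu$ and $\gamma_n/\sigma_n$ are negative powers of $n$. Choose $\alpha$ with $(4\ve_n^2/L_n^2)^\alpha\le n^{-3}$ for large $n$, and take $m\ge9\alpha+12$. Let
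\[
W_n=\min\big\{1,(\ve_n^2/Q(x_n))^\alpha\big\}.
\]
We claim that, for all large $n$,
\begin{equation}\label{super}
\E[W_{n+1}\mid\F_n]\le W_n+2n^{-3}.
\end{equation}

Let $G_n=\{|\xi_n|\le\log n\}$. For large $n$, its complement has probability at most $n^{-3}$. On $G_n$ we have $|x_{n+1}-x_n|\le2|w_n|=o(\ve_n)$. The claim is trivial if $Q(x_n)\le\ve_n^2$. If $Q(x_n)\ge L_n^2$, then $W_{n+1}\le(4\ve_n^2/L_n^2)^\alpha\le n^{-3}$ on $G_n$, and the claim follows.

It remains to consider $x_n=(s,u)$ with $\ve_n^2<Q:=Q(x_n)<L_n^2$. We drop the index $n$ and condition on $\F_n$. All error terms below are uniform in $x_n$ and on $G$. Write $w=(w^0,\sigma\xi')$ and $R=|s|^\nu\ge|u|$. Then
\[
|u+\sigma\xi'|\le R+\sigma\ip{u/R}{\xi'}+\frac{\sigma^2|\xi'|^2}{2R},\qquad |s+w^0|^\nu\ge R-\nu|s|^\beta|w^0| .
\]
Since $|P|\le(|u+\sigma\xi'|-|s+w^0|^\nu)_+$, on $G$ we get $|P|\le\sigma(|\ip{u/R}{\xi'}|+o(1))$. By \eqref{Q}, on $G$,
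\[
\Delta:=Q(x_{n+1})-Q=\ip{\nabla Q(x_n)}{w}+Q(w)-Q(P).
\]
We estimate the three terms, using the symmetry of $G$ for the first:
\begin{gather*}
\E[\ip{\nabla Q(x_n)}{w};G]\ge-2\gamma L=-2\sigma^2,\\
\E[Q(w);G]\ge(1+\nu m-o(1))\sigma^2,\qquad \E[Q(P);G]\le(\nu+o(1))\sigma^2 .
\end{gather*}
Hence $\E[\Delta;G]\ge(m-3)\sigma^2$ for large $n$. On $G$ we also have $\Delta=\sigma\ip{\nabla Q(x_n)}{\xi}+o(\sigma\sqrt Q)$, and $|\nabla Q(x_n)|^2\le8Q$. Therefore $\E[\Delta^2;G]\le9\sigma^2Q$, and $\Delta/Q=o(1)$ on $G$. Using $(1+t)^{-\alpha}\le1-\alpha t+\alpha(\alpha+1)t^2$ for small $|t|$, we obtain
\[
\E[(1+\Delta/Q)^{-\alpha};G]\le1-\frac{\alpha\sigma^2}{Q}\big(m-3-9(\alpha+1)\big)\le1 .
\]
Since $W_{n+1}\le W_n(1+\Delta/Q)^{-\alpha}$, this proves \eqref{super}.

Fix a large $N$. The event $\{s_N\ge\frac12\}$ has positive probability, because the noise has full support, and on it $W_N\le(4\ve_N^2)^\alpha$. Apply the maximal inequality to the nonnegative supermartingale $W_n+2\sum_{k\ge n}k^{-3}$, $n\ge N$. With conditional probability at least $\frac12$, we have $W_n<1$ and $G_n$ occurs for all $n\ge N$. On this event $|s_n|\ge\ve_n/\sqrt3$ and the steps are $o(\ve_n)$, so $s_n>0$ for all $n\ge N$.

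Finally, \eqref{Q} gives
\[
Q(x_{n+1})\le Q(x_n)-2\gamma_ns_n+\sigma_n\ip{\nabla Q(x_n)}{\xi_n}+Q(w_n).
\]
The last two terms form almost surely convergent series, since $\sum\sigma_n^2<\infty$. So, on the event just described, $Q(x_n)$ converges and $\sum\gamma_ns_n<\infty$. Hence $\liminf s_n=0$, and the bound $Q\le3s^2$ gives $x_n\to0$.
\end{proof}

Theorem~\ref{th:KW} does not cover the boundary value $c=\beta/(1+2\beta)$, and we have not tried to minimize the dimension in part (ii).

\begin{thebibliography}{99}
\bibitem{vBE} B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} 36 (1965), 299--303.
\bibitem{Benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms. In \emph{S\'eminaire de Probabilit\'es XXXIII}, Springer, 1999, 1--68.
\bibitem{BM} M. Borowski and B. Miasojedow. Convergence of projected stochastic approximation algorithm. arXiv:2501.08256, 2025.
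\bibitem{Burk} D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. \emph{Ann. Probab.} 12 (1984), 647--702.
\bibitem{DDKL} D. Davis, D. Drusvyatskiy, S. Kakade and J. D. Lee. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20 (2020), 119--154.
\bibitem{DDS} D. Davis, D. Drusvyatskiy and Z. Shi. Stochastic optimization over proximally smooth sets. arXiv:2002.06309, 2020.
\bibitem{Ech} P. Echeverr\'ia. A criterion for invariant measures of Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} 61 (1982), 1--16.
\bibitem{KW} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23 (1952), 462--466.
\bibitem{KC} H. J. Kushner and D. S. Clark. \emph{Stochastic Approximation Methods for Constrained and Unconstrained Systems}. Springer, 1978.
\bibitem{KY} H. J. Kushner and G. G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.
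\bibitem{Lyt} A. Lytchak. On the geometry of subsets of positive reach. \emph{Manuscripta Math.} 115 (2004), 199--205.
\bibitem{MMM} S. Majewski, B. Miasojedow and E. Moulines. Analysis of nonsmooth stochastic approximation: the differential inclusion approach. arXiv:1805.01916, 2018.
\bibitem{Manne} A. S. Manne. Linear programming and sequential decisions. \emph{Management Sci.} 6 (1960), 259--267.
\bibitem{PRT} R. A. Poliquin, R. T. Rockafellar and L. Thibault. Local differentiability of distance functions. \emph{Trans. Amer. Math. Soc.} 352 (2000), 5231--5249.
\bibitem{Saisho} Y. Saisho. Stochastic differential equations for multi-dimensional domain with reflecting boundary. \emph{Probab. Theory Related Fields} 74 (1987), 455--477.
\bibitem{Spall} J. C. Spall. Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. \emph{IEEE Trans. Automat. Control} 37 (1992), 332--341.
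\bibitem{SV} D. W. Stroock and S. R. S. Varadhan. Diffusion processes with boundary conditions. \emph{Comm. Pure Appl. Math.} 24 (1971), 147--225.
\bibitem{Tanaka} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9 (1979), 163--177.
\bibitem{Zw} R. Zwanzig. Diffusion past an entropy barrier. \emph{J. Phys. Chem.} 96 (1992), 3926--3930.
\end{thebibliography}

\end{document}
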